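# Unification in Parameterized Formal Graph Systems and Its Decidability Thresholds

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A derivation step of a formal graph system (FGS for short) unifies an atom of the goal with the head of a rule. It therefore solves an equation between term graph patterns up to isomorphism. The corresponding equations for strings and for ordered trees are decidable. In this paper, we ask for which values of the FGS parameters this step can be carried out effectively. Let $s$ bound the number of variable occurrences in each pattern, and let $w$ bound the rank of the variables. We prove that unifiability is undecidable for $w=2$, even if there are no labels, all degrees are at most 6, and one pattern is a fixed pattern with two vertices. It is also undecidable for $s=2$, even with a single variable. Both thresholds are exact: unifiability is decidable for $w=1$ and, over multigraphs, for $s=1$. As a consequence, there is a variable-hereditary FGS with one rule for which it is undecidable whether a given goal has a refutation.

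***key words:*** *formal graph system, graph pattern, unification, undecidability, recompression*

## 1. Introduction

A formal graph system, introduced by Uchida et al. [18], is a logic program whose terms are graphs with hyperedge variables. Shoudai et al. [15] classified these programs by several parameters in order to study their PAC learnability. Among the parameters are the number $s$ of variable occurrences and the rank $w$ of the variables. Their derivations are defined, as usual in logic programming, by means of unifiers. Learning algorithms only test ground goals, however, and the recent formulation in [16] uses matching alone. This paper asks for which values of $s$ and $w$ one can tell whether a derivation step from an arbitrary goal exists.

For elementary formal systems [1], the string counterpart of FGSs, a step amounts to solving word equations, which is decidable by Makanin's theorem [12]. Jeż [9], [10] gave a new proof by recompression and extended it to context unification over ordered trees. Second-order unification is undecidable [8], but the proof uses substitutions that copy their arguments, which hyperedge replacement never does. The closest earlier work is that of Plump and Habel [14]. They introduced unification with hyperedge variables and solved a restricted form by linear Diophantine equations. To our knowledge, the general problem has remained unsettled, and its dependence on $s$ and $w$ has not been considered.

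We show that the problem is undecidable for $w=2$ and for $s=2$, and decidable for $w=1$ and for $s=1$ (Theorem 5). The cause of undecidability is that an equation can force a graph to look the same from neighboring positions. Conditions imposed at one vertex then spread over the graph and make it a Cayley graph of a finite group.

Several tools come from earlier work. We reduce from Slobodskoi's theorem on finite groups [17], which also underlies the undecidability of extending partial permutations [4]. We encode Cayley graphs in the manner of Frucht [6], and pass to two generators by a wreath product in the manner of [13]. For $s=1$ we follow the orbits of an isomorphism, as Godsil and Kocay [7] did for pseudo-similar vertices. For $w=1$ we adapt Jeż's recompression to unrooted, unordered trees of blocks with symmetries.

## 2. Preliminaries

### 2.1 Term Graph Pattern and Unifier

Graphs are finite, undirected and loopless, and may have parallel edges. Vertices and edges are labeled from non-empty finite alphabets. Every variable has a positive integer *rank*. Our terminology follows [15].

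**Definition 1:** A *term graph pattern*, or *term graph*, $g$ is a graph $(V_g,E_g)$ together with finitely many *hyperedges*. A hyperedge consists of a variable $x$ and a list of $\mathrm{rank}(x)$ distinct vertices, called its *ports*. The degree of a vertex counts both edges and hyperedges. A term graph without hyperedges is *ground*.

**Definition 2:** A *substitution* $\theta$ assigns to each variable $x$ a *value* $\theta(x)$, which is a term graph with a list of $\mathrm{rank}(x)$ distinct vertices. The *instance* $g\theta$ is obtained by replacing every hyperedge with a fresh copy of the value of its variable. The listed vertices are identified with the ports, and the ports keep their labels from $g$.

**Definition 3:** A *unifier* of $f$ and $g$ is a substitution $\theta$ with $f\theta\cong g\theta$. The problem $\mathrm{UNIF}(s,w)$ asks whether two given term graphs have a unifier, where each has at most $s$ hyperedges and all ranks are at most $w$. The symbol $*$ means that a parameter is unbounded.

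Deleting all hyperedges from the values of a unifier gives another unifier. We therefore take all unifiers to be ground.

A *fact* of an FGS is a rule $p(f)\leftarrow$. The FGS consisting of this fact generates the ground instances of $f$. If $f$ and $g$ share no variable, the goal $\leftarrow p(g)$ has a refutation on this FGS exactly when $f$ and $g$ are unifiable.

### 2.2 Known Decision Results

**Lemma 1** ([17]; see [3, Theorem 2.1])**:** There is a finitely presented group for which it is undecidable whether a given word has a nontrivial image in some finite quotient.

**Lemma 2** ([2], [11])**:** The existential theory of the integers with $0$, $1$, addition, order and divisibility is decidable.

**Lemma 3** ([5])**:** Given $k$ and a first-order sentence over binary relations, it is decidable whether the sentence holds in some finite structure of treewidth at most $k$.

## 3. Decidability of Parameterized Unification

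In Sects. 3.1–3.3 there is only one vertex label and one edge label. The results extend to larger alphabets, because making all labels equal preserves unifiers of such patterns.

### 3.1 Representation of a Finite Group by Links

**Definition 4:** Let $R$ be a finite set of non-empty words over $\{a,a^{-1},b,b^{-1}\}$, and let $z$ be another such word. A *model* of $(R,z)$ is a finite group generated by elements $a\ne1$ and $b\ne1$ in which all words of $R$ equal $1$ and $z\neq1$.

**Lemma 4:** It is undecidable whether a given pair $(R,z)$ has a model.

**Proof.** Let $\langle c_1,\dots,c_n\mid R_0\rangle$ be the group of Lemma 1, and let $z_0$ be a non-empty word. Put $a_j=b^{2^j}ab^{-2^j}$ for $1\le j\le 2n$. Obtain $(R,z)$ from $(R_0,z_0)$ by replacing each $c_i$ with the commutator $[a_{2i-1},a_{2i}]$. In a model of $(R,z)$, these commutators generate a finite quotient in which $z_0\neq1$.

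Conversely, let $Q$ be a finite quotient in which $z_0\ne1$. Embed $Q$ in a symmetric group $S$ by letting it act regularly on two copies of itself. Then $c_i=\gamma\gamma'$, where $\gamma$ and $\gamma'$ are its actions on the two copies. Since $\gamma'$ has the cycle type of $\gamma^{-1}$, it is conjugate to $\gamma^{-1}$. Hence $c_i=[u_{2i-1},u_{2i}]$ for some $u_{2i-1},u_{2i}\in S$.

Let $M=2^{2n+1}$, and work in $S\wr\mathbb Z_M$. Let $a\in S^M$ have the entry $u_j$ at position $2^j$ for $1\le j\le2n$, and $1$ elsewhere. Let $b$ be the shift, directed so that $a_j$ has the entry $u_j$ at position $0$. The support of $a_j$ lies in $\{2^\ell-2^j\mid 1\le\ell\le2n\}$. Two such sets for different $j$ meet only in $0$ modulo $M$, because a sum of two powers of 2 determines its summands.

Thus $[a_{2i-1},a_{2i}]$ has the entry $c_i$ at $0$ and is trivial elsewhere. The words of $R$ therefore equal $1$, and $z\ne1$. In particular $a\ne1$, and $\langle a,b\rangle$ is a model. □

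**Definition 5:** Put $\nu(a)=2$, $\nu(a^{-1})=3$, $\nu(b)=5$ and $\nu(b^{-1})=6$. For a letter $e$, an *$e$-link from $u$ to $v$* is a path $u,u',v',v$ satisfying the following 2 conditions:

1. $\deg u'=\nu(e)$ and $\deg v'=\nu(e^{-1})$.
2. Every edge at $u'$ or $v'$ that is not on the path leads to a vertex of degree 1.

The *interior* of the link consists of $u'$, $v'$ and the vertices reached by the edges in condition 2.

An $e$-link from $u$ to $v$ is also an $e^{-1}$-link from $v$ to $u$. No interior vertex has degree 4.

**Lemma 5:** Suppose that the edges at $u$ lead to vertices of pairwise different degrees. If there is an $e$-link from $u$ to a vertex $v$ with $\deg v>1$, then it is the only $e$-link from $u$.

**Proof.** The first edge $uu'$ of any $e$-link from $u$ is determined by $\nu(e)$. Among the other edges at $u'$, only $u'v'$ leads to a vertex of degree greater than 1, so it is the second edge. By condition 2, the edge $v'v$ must be the third. □

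**Lemma 6:** Let $o$ be a vertex of degree 4 in a graph $G$, and let $O$ be its orbit under $\mathrm{Aut}(G)$. Suppose that $o$ has an $a$-link and a $b$-link to vertices of $O$. Then the following hold:

1. For each $u\in O$ and each letter $e$, there is exactly one $e$-link from $u$, and its end $u\cdot e$ lies in $O$.
2. The maps $u\mapsto u\cdot a$ and $u\mapsto u\cdot b$ are non-identity permutations of $O$. A word $\omega$ equals $1$ in the group they generate if and only if $o\cdot\omega=o$.

**Proof.** Apply automorphisms to the two given links and to their reversals. This gives every $u\in O$ an $e$-link into $O$ for each of the four letters. The first edges of these links lead to vertices of degrees $2,3,5,6$, so they are all the edges at $u$. Lemma 5 now gives statement 1.

Uniqueness implies $(u\cdot e)\cdot e^{-1}=u$, and the ends of a link are distinct. So both maps are non-identity permutations. Uniqueness also implies that they commute with $\mathrm{Aut}(G)$. Hence a word that fixes $o$ fixes all of $O$. □

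For a model $Q$, let $C(Q)$ be the graph obtained from the vertex set $Q$ by adding, for each $q\in Q$, an $a$-link from $q$ to $qa$ and a $b$-link from $q$ to $qb$. This graph is simple and connected. The elements of $Q$ have degree 4, and left multiplication extends to automorphisms that permute them transitively.

For rooted term graphs $f$ and $g$, let $f\bowtie g$ be their disjoint union with an edge added between the roots. We regard $f\bowtie g$ as unrooted.

**Lemma 7:** Let $A,A',B,B'$ be connected rooted graphs with $|V_A|=|V_{A'}|$ and $|V_B|=|V_{B'}|$. If $A\bowtie A'\cong B\bowtie B'$, then $A,A'$ are isomorphic as rooted graphs to $B,B'$ in some order.

**Proof.** For two distinct bridges of a connected graph, a side of one is properly contained in a side of the other. So at most one bridge has sides of equal size, and every isomorphism preserves it. □

### 3.2 Two Occurrences of a Variable

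**Theorem 1:** $\mathrm{UNIF}(2,*)$ is undecidable, even for connected term graphs of degree at most 6 that together contain only one variable.

**Proof.** Fix $(R,z)$. A *chart* is a weakly connected loopless digraph $P$, with a base vertex $o$ and arcs labeled $a$ or $b$, satisfying the following 3 conditions:

1. Each vertex has at most one outgoing and one incoming arc with each label, and $o$ has all four.
2. The words of $R$ and the word $z$ can be read from $o$, where inverse letters traverse arcs backward. The words of $R$ end at $o$, and $z$ does not.
3. $P$ has at most $5+|z|+\sum_{\rho\in R}|\rho|$ vertices.

There are finitely many charts, and they can be listed. Obtain $\hat P$ from $P$ by replacing the arcs with links and adding one hyperedge with variable $x$. Its ports are all vertices of $P$ except $o$. Let $o_a$ and $o_b$ be the ends of the arcs leaving $o$, and put

$$f_P=(\hat P,o)\bowtie(\hat P,o),\qquad g_P=(\hat P,o_a)\bowtie(\hat P,o_b).$$

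By Lemma 4, it suffices to show that $(R,z)$ has a model if and only if $f_P$ and $g_P$ are unifiable for some chart $P$.

Let $Q$ be a model. In its Cayley digraph, take the four arcs at $o=1$ and the arcs traversed in reading $z$ and the words of $R$ from $1$. They form a chart $P$. Let $\theta(x)$ be $C(Q)$ with $o$ and the interiors of the links of $P$ deleted. Then $\hat P\theta\cong C(Q)$, and transitivity gives $f_P\theta\cong g_P\theta$.

Conversely, let $\theta$ unify $f_P$ and $g_P$. Let $G$ be the component of $\hat P\theta$ containing the vertices of $\hat P$. The other components contribute equally to both instances, so they cancel. Lemma 7 gives $(G,o)\cong(G,o_a)\cong(G,o_b)$. Since $o$ is not a port, it has degree 4 in $G$, and Lemma 6 applies.

The links of $\hat P$ are links of $G$, because their interiors contain no ports. By induction on length, any word $\omega$ that can be read from $o$ in $P$ ends at $o\cdot\omega$. By condition 2, the group of Lemma 6 is a model. □

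### 3.3 Variables of Rank Two

A variable of rank 2 cannot expose a whole chart. Instead, we move a root through the graph one link at a time. We first show how to combine many rooted conditions into one equation.

**Definition 6:** For a rooted graph $G$, let $\langle G\rangle$ be the component of the root, regarded as a rooted graph. A *constraint* $f\approx g$ is a pair of connected rooted term graphs. A ground substitution $\theta$ *satisfies* it if $\langle f\theta\rangle\cong\langle g\theta\rangle$.

Let $D$ consist of two adjacent vertices, each carrying a hyperedge with the same variable $x_0$ of rank 1. We use $x_0$ nowhere else.

**Lemma 8:** From constraints $f_i\approx g_i$ $(1\le i\le n)$, one can construct a connected term graph $g$ that is unifiable with $D$ if and only if the constraints are simultaneously satisfiable. Every unifier satisfies the constraints.

**Proof.** For rooted term graphs $h_1,\dots,h_\ell$, define $T(h_1,\dots,h_\ell)$ as follows. Take a path $v_0,\dots,v_{\ell+1}$ rooted at $v_0$. For $1\le i\le\ell$, join $v_i$ to the root of $h_i$ through a new vertex of degree 2. Put

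$$T_1=T(f_1,g_1,\dots,f_n,g_n),\qquad T_2=T(g_1,f_1,\dots,g_n,f_n),\qquad g=T_1\bowtie T_2.$$

No $v_i$ has degree 2 in $T_1$ or $T_2$. By induction along the path, an isomorphism $\langle T_1\theta\rangle\to\langle T_2\theta\rangle$ must match the two paths and the joining vertices. Hence one exists exactly when $\theta$ satisfies all constraints. Moreover, for every ground $\theta$, the graphs $T_1\theta$ and $T_2\theta$ have root components of equal size and the same remaining components.

If $\theta$ satisfies the constraints, then $T_1\theta\cong T_2\theta$ as rooted graphs. Setting $\theta(x_0)=T_1\theta$ gives a unifier.

Conversely, let $D\theta\cong g\theta$. In each of these graphs, the components not containing the middle edge come in isomorphic pairs. The component containing that edge therefore has the only isomorphism type of odd multiplicity. So these two components are isomorphic, and Lemma 7 gives $\langle T_1\theta\rangle\cong\langle\theta(x_0)\rangle\cong\langle T_2\theta\rangle$. □

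**Theorem 2:** It is undecidable whether a given term graph $g$ is unifiable with $D$, even if $g$ is connected, has degree at most 6, has only variables of rank at most 2, and shares no variable with $D$. This remains true if all values must be connected and the common instance must be simple and of degree at most 6.

**Proof.** We identify a variable with the term graph consisting of its ports and one hyperedge, rooted at the first port. For $x$ of rank 2, let $L_e(x)$ be this term graph with an $e$-link added from the first port to the second. Let $L'_e(x)$ be the same term graph rooted at the second port.

For variables $y,y'$ of rank 1, we use the following 3 groups of constraints. All auxiliary variables are fresh at each use.

1. $y\xrightarrow{e}y'$ stands for $y\approx L_e(x)$ and $y'\approx L'_e(x)$. A suitable value of $x$ exists exactly when there is a connected graph $H$, with an $e$-link from some $u$ to some $v$, such that $\langle y\theta\rangle\cong(H,u)$ and $\langle y'\theta\rangle\cong(H,v)$. For a word $\omega$, we write $y\xrightarrow{\omega}y'$ for a chain of such steps spelling $\omega$.
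2. $\mathrm{Four}(y)$ stands for
$$y\approx L_a(x_1),\qquad x_1\approx L_{a^{-1}}(x_2),\qquad x_2\approx L_b(x_3),\qquad x_3\approx K.$$
Here $K$ is an edge with the root at one end and a variable of rank 1 at the other. Read from right to left, these constraints force the root degrees $1,2,3,4$.
3. $\mathrm{Mark}(y,y')$ stands for $y'\approx y^+$, where $y^+$ is $y$ with a new vertex of degree 1 attached to its root.

Given $(R,z)$, apply Lemma 8 to the constraints

$$\mathrm{Four}(y_0),\qquad y_0\xrightarrow{a}y_0,\qquad y_0\xrightarrow{b}y_0,\qquad \mathrm{Mark}(y_0,y_1),$$

$$y_1\xrightarrow{\rho}y_1\quad(\rho\in R),\qquad y_1\xrightarrow{z}y_2,\qquad \mathrm{Four}(y_2).$$

The resulting $g$ has the stated form. By Lemma 4, the next two claims complete the proof.

**Claim 1.** If the constraints are satisfiable, then $(R,z)$ has a model.

*Proof of Claim 1.* Let $(G,o)=\langle y_0\theta\rangle$. The first three groups give the hypotheses of Lemma 6. Let $G^+$ be $G$ with a new vertex of degree 1 attached to $o$, so that $\langle y_1\theta\rangle\cong(G^+,o)$.

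The links between vertices of $O$ remain links in $G^+$, since $o$ lies in no interior. By Lemma 5, they are still the only links from $O$. Induction on $|\omega|$ shows that $y_1\xrightarrow{\omega}y'$ forces $\langle y'\theta\rangle\cong(G^+,o\cdot\omega)$.

In $G^+$, the vertex $o$ has degree 5 and all other vertices of $O$ have degree 4. Thus $o\cdot\rho=o$ for all $\rho\in R$, and $o\cdot z\ne o$. The group of Lemma 6 is therefore a model. (*End of Proof of Claim* 1)

**Claim 2.** If $(R,z)$ has a model $Q$, then $D$ and $g$ have a unifier with the additional properties in the theorem.

*Proof of Claim 2.* Take $G=C(Q)$ and $o=1$. Give $y_0$ the value $(G,1)$. Give the variable reached from $y_1$ after reading a prefix $\omega$ the value $(G^+,\omega)$. This is consistent because the words of $R$ equal $1$.

For each variable of rank 2, delete from $G$ or $G^+$ the interiors of the one, two or three relevant links at the root. For the variable of $K$, delete the root as well. Since $z\ne1$, the root of $y_2$ has only its four links. So all constraints hold.

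A finite connected vertex-transitive graph has no cut vertex. Applied to the Cayley graph of $Q$, this shows that all these values are connected. The common instance given by Lemma 8 is simple. In it, an element of $Q$ has at most four link edges, one marking edge and one edge of $T$, so all degrees are at most 6. (*End of Proof of Claim* 2) □

**Corollary 1:** Let $\Gamma=\{p(D)\leftarrow\}$, which is variable-hereditary because its only rule has an empty body. It is undecidable whether a given goal has a refutation on $\Gamma$. It is also undecidable whether the language of a given fact is disjoint from the language of $\Gamma$.

**Corollary 2:** For the term graphs $g$ of Theorem 2 that are unifiable with $D$, no computable function of $g$ bounds the least treewidth of a common instance.

**Proof.** Suppose that $\beta(g)$ is such a bound. Claim 1 extracts from any unifier two permutations of a set $O$. Their graph is a minor of the common instance, obtained by contracting links.

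Hence $(R,z)$ has a model exactly when the following first-order sentence holds in a finite structure of treewidth at most $\beta(g)$: "$a$ and $b$ are non-identity permutations, each word of $R$ fixes every point, and $z$ moves some point." By Lemma 3 this is decidable, contradicting Lemma 4. □

### 3.4 One Occurrence of a Variable

**Theorem 3:** $\mathrm{UNIF}(1,*)$ is decidable.

**Proof.** Suppose first that $f$ and $g$ share no variable. A common instance contains a copy of $(V_f,E_f)$ and a copy of $(V_g,E_g)$. Deleting every vertex and edge that lies in neither copy leaves a common instance. So a bounded search suffices.

Now let both hyperedges have the variable $x$. Name the vertices so that the two port lists coincide and $V_f\cap V_g$ is the set $P$ of ports. Call the vertices of $V_f\cup V_g$ *named*.

**Claim 1.** $f$ and $g$ are unifiable if and only if there are a finite set $I$ of new vertices, a bijection $\pi:V_f\cup I\to V_g\cup I$, and a label-preserving bijection $\mu:E_f\to E_g$ satisfying the following 2 conditions:

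1. For each $u\in V_f$, the first named vertex among $\pi(u),\pi^2(u),\dots$ has in $g$ the label that $u$ has in $f$.
2. For each edge $e=uv$ of $f$, there is $j_e\ge1$ such that $\pi^{j_e}(u)$ and $\pi^{j_e}(v)$ are defined and are the ends of $\mu(e)$.

*Proof of Claim 1.* Given a unifier, let $I$ be the set of non-port vertices of $\theta(x)$, and let $\pi$ be the vertex map of an isomorphism. Apply the isomorphism repeatedly to a vertex or edge of $f$. By injectivity and finiteness, we eventually reach a vertex or edge of $g$. Labels are preserved up to the first such arrival. This defines $\mu$ and proves both conditions.

For the converse, discard all cycles of $\pi$ that lie inside $I$. Give each remaining vertex of $I$ the label in $f$ of the last named vertex preceding it. Let $\theta(x)$ have the vertex set $P\cup I$. For each edge $e=uv$ of $f$ and each $0<i<j_e$, give $\theta(x)$ a separate edge $\pi^i(u)\pi^i(v)$ with the label of $e$. Its ends lie in both the domain and the range of $\pi$, hence in $P\cup I$. Moving every edge one step along its sequence extends $\pi$ to an isomorphism $f\theta\to g\theta$. (*End of Proof of Claim* 1)

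The orbits of $\pi$ are cycles, and paths from $V_f\setminus P$ to $V_g\setminus P$. There are finitely many ways to arrange the named vertices in order on such orbits. Condition 1 depends only on this arrangement.

Fix an arrangement and $\mu$. Introduce an unknown position $p_u\ge0$ for each named vertex $u$, strictly increasing along each orbit. For each cycle, introduce an unknown length $\ell$ exceeding all positions on it. Any such values are realized by filling the gaps with new vertices.

For $u,u'$ on the same orbit, $\pi^j(u)=u'$ means $p_u+j=p_{u'}$ on a path, and $\ell\mid p_u+j-p_{u'}$ on a cycle. So the satisfiability of condition 2 is decidable by Lemma 2. □

### 3.5 Variables of Rank One

A substitution for variables of rank 1 never merges two blocks of a graph. We therefore treat blocks as indivisible letters with symmetries.

**Definition 7:** Fix $\kappa\ge2$. We use infinitely many vertex labels. For each $2\le j\le\kappa$ and each subgroup $S\le\mathrm{Sym}(j)$, we use infinitely many *letters* of arity $j$ with group $S$.

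A *cell* is such a letter together with a $j$-tuple of distinct vertices, taken up to $S$. A *cell tree* consists of labeled vertices and cells whose incidence graph is a tree. Any number of variables of rank 1 may sit on each vertex. The value of a variable is a cell tree with an unlabeled root.

A *system* $E$ is a finite list of equations between cell trees, and $|E|$ is its total number of vertices. A *solution* is a ground substitution that makes the two sides of each equation isomorphic.

**Lemma 9:** It is decidable whether a given system $E_0$ has a solution.

**Proof.** An *expansion* $h$ assigns to each label a ground cell tree with a distinguished labeled vertex. It assigns to each letter of arity $j$ a ground cell tree with $j$ unlabeled ports, such that every permutation in the group of the letter extends to an automorphism. We apply $h$ by replacing all labeled vertices and all cells accordingly. This respects isomorphism, and $h(f\theta)\cong h(f)\theta^h$, where $\theta^h(x)=h(\theta(x))$.

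Write $E\Rightarrow_C E'$ if there are a substitution $\sigma$ and an expansion $h$ satisfying the following 2 conditions:

1. After dropping some true ground equations, $E\sigma$ equals $h(E')$ up to isomorphism of the sides.
2. All images under $\sigma$ and $h$ have at most $C$ vertices, and $h$ fixes the symbols not in $E'$.

This relation is decidable, since there are finitely many candidates up to renaming. If $E\Rightarrow_C E'$ and $\theta'$ solves $E'$, then $\sigma$ followed by $(\theta')^h$ solves $E$.

We shall compute $n,B,C$ from $E_0$ with the following property. If $E_0$ is solvable, then it reaches the empty system by $\Rightarrow_C$ through systems with at most $B$ vertices and $n$ variable occurrences. There are finitely many such systems up to renaming, so this proves the lemma.

Let $\theta$ solve $E$. A vertex or cell of $E\theta$ is *explicit* if it comes from $E$. The following terms always refer to $E\theta$:

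- A *leaf* is a vertex on at most one cell.
- A *pendant cell* is a cell with exactly one non-leaf vertex.
- A *chain vertex* lies on exactly two cells, both of arity 2. Its *type* consists of its label and the unordered pair of these two letters, oriented away from it.
- A *$\tau$-vertex* is a chain vertex of type $\tau$.

To *pop* a subtree $U$ containing the root of $\theta(x)$, we substitute $U$ for $x$ throughout $E$. We put a fresh variable on each vertex of $U$ at which $\theta(x)$ has further cells, and give it the part hanging there as its value. This leaves $E\theta$ unchanged.

We use two operations. Each first deletes all variables whose values have no cell. Each then replaces certain pieces of $E\theta$ with fresh *names*, where isomorphic pieces receive the same name. When a name is a letter, its group consists of the permutations of the ports induced by automorphisms of the piece.

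*Pruning.* For every variable that has an occurrence on a leaf, pop the unique cell at the root of its value. Now no variable sits on a leaf. The equations whose sides in $E\theta$ have at most one cell are thus ground and true, and we drop them.

In the other equations, replace each non-leaf vertex, together with its pendant cells and their leaves, by one vertex whose label names this piece. Replace each remaining cell, together with its leaves, by a named cell on its non-leaf vertices.

*Contraction of a type $\tau$.* For every variable that has an occurrence on a $\tau$-vertex, pop the one or two *segments* of its value. These are the maximal paths from the root whose inner vertices are $\tau$-vertices. Now no variable sits on a $\tau$-vertex.

A *run* is a maximal path of at least two cells whose inner vertices are $\tau$-vertices. Distinct runs share no cell. Replace each run with a named cell on its two ends.

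After popping, both replacements act identically on all copies of a value. For pruning, this holds because the root of a value is never a leaf. The pendant cells at that root are absorbed into the label of an explicit vertex. For contraction, it holds because the root is never a $\tau$-vertex, so each run is wholly explicit or lies in one copy of a value.

Both replacements also respect isomorphism. Each operation therefore yields a system $E'$ and a solution $\theta'$. Moreover, $E'\theta'$ has fewer vertices than $E\theta$, provided that $E$ is non-empty and, for contraction, that $\tau$ occurs. Repeating such operations thus leads to the empty system.

**Claim 1.** If $E_0$ has $n_0$ variable occurrences, then every system obtained has at most $n=\kappa n_0$.

*Proof of Claim 1.* Call the descendants of one variable of $E_0$ a *family*. All members of a family occur in the same sides, and each occurs as often as their ancestor.

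A pop replaces $x$ with at most $\kappa$ variables. If it produces more than one, then in some occurrence all cells at the vertex carrying $x$ belong to that copy of $\theta(x)$. That side of $E$ is then a single vertex carrying only $x$, so the family is $\{x\}$. Hence no family ever has more than $\kappa$ members. (*End of Proof of Claim* 1)

**Claim 2.** Put $A=\kappa n$ and $L=A+n$. The operations can be chosen so that always $|E|\le B$, where $B=\max\{|E_0|,\,5L+nA\}+A$.

*Proof of Claim 2.* At most $A$ popped vertices survive an operation. So it suffices to find an operation that decreases $|E|$ whenever $|E|>5L+nA$. If more than $A$ explicit vertices are leaves, pruning does so.

Otherwise, the incidence forest of $E$ has at most $L$ nodes of degree at most 1, since each is a leaf or carries a variable. The degrees of its nodes of degree at least 3 then sum to at most $3L$. Hence all but at most $L+3L+n\le5L$ explicit vertices are chain vertices, and there are more than $nA$ of them.

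If one of them has a type $\tau$ such that no variable sits on a $\tau$-vertex, then contracting $\tau$ pops nothing and decreases $|E|$. If not, they have at most $n$ types. Some type then occurs more than $A$ times among them, and contracting it decreases $|E|$. (*End of Proof of Claim* 2)

**Claim 3.** One can compute $C$ from $B,n,\kappa$ such that each of these operations satisfies $E\Rightarrow_C E'$.

*Proof of Claim 3.* Let $h$ send each name in $E'$ to the piece that it names. Let $\sigma$ perform the deletions and pops. For pruning, let $\sigma$ also make explicit the pendant cells at the root of each value. Then condition 1 holds. It remains to shrink $\sigma$ and $h$ while keeping $E'$ fixed.

Consider pruning, after the pops. For an isomorphism type $\gamma$ of pendant cells, let $m_{x,\gamma}$ be the number of such cells at the root of the value of $x$. The number of such cells at an explicit non-leaf vertex $v$ is

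$$N_\gamma(v)=c_\gamma(v)+\sum_{x\text{ on }v}m_{x,\gamma},$$

where $c_\gamma(v)$ counts the explicit ones and the sum runs over occurrences. We may replace the $m_{x,\gamma}$ by any nonnegative integers such that $N_\gamma(v)=N_\gamma(v')$ whenever $v$ and $v'$ have the same label in $E'$. Indeed, $h$ can then be redefined consistently on these labels. If no explicit cell has type $\gamma$, we take all $m_{x,\gamma}=0$. At most $B+n$ types remain.

Consider contraction. Along a path whose inner vertices are $\tau$-vertices, each oriented letter determines both the next and the previous one. At most two oriented letters can enter a $\tau$-vertex. Such a path is therefore determined by its first oriented letter and its length, and it has period 2 if it has at least four cells.

We may thus change the length of a popped segment with at least four cells to any number that is at least 4 and has the same parity. This preserves its first and last letters. We require that explicit runs with the same name keep equal lengths. Then isomorphic explicit runs remain isomorphic, and a run isomorphic to its reversal remains so. Again $h$ can be redefined consistently.

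In both cases, the requirements form a solvable linear system over the nonnegative integers. Its dimensions and coefficients are computably bounded in terms of $B,n,\kappa$. There are finitely many such linear systems, and their solvability is decidable. So we can compute a bound on some solution of each solvable one, which gives $C$. (*End of Proof of Claim* 3) □

**Theorem 4:** $\mathrm{UNIF}(*,1)$ is decidable.

**Proof.** Let $c_x$ be the number of occurrences of $x$ in $f$ minus the number in $g$. Split each value into its root component and its other components. A component of the second kind in $\theta(x)$ contributes $c_x$ more copies to $f\theta$ than to $g\theta$.

Count components by isomorphism type. It follows that $f$ and $g$ are unifiable exactly when their components can be partitioned into classes satisfying the following 2 conditions:

1. In each class, the number of members from $g$ minus the number from $f$ is a nonnegative integer combination of the $c_x$.
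2. One substitution with connected ground values makes the members of each class isomorphic.

Condition 1 is decidable. For condition 2, let $\mathcal B$ be the finite set of isomorphism types, ignoring vertex labels, of single edges and of the blocks of $f$ and $g$ with at least two vertices.

Every block of an instance lies in the pattern or in one copy of a value. In all values, replace each block with at least two vertices that is not in $\mathcal B$ as follows: delete its edges and join its vertices to a new vertex, using fixed labels. This has the same isomorphism-invariant effect on every instance. So we may assume that all blocks with at least two vertices lie in $\mathcal B$.

Regard each member of $\mathcal B$ as a letter whose group is induced by its automorphisms. Condition 2 then yields a solution of the corresponding system of cell trees. Conversely, any solution of that system yields connected graph values, if we read each additional label as a fixed label and each additional letter as a complete graph. Hence Lemma 9 decides condition 2. □

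### 3.6 Main Theorem

**Theorem 5:** Let $s,w\ge1$. Then $\mathrm{UNIF}(*,w)$ is decidable if and only if $w=1$, and $\mathrm{UNIF}(s,*)$ is decidable if and only if $s=1$.

**Proof.** Combine Theorems 1–4. □

Theorems 1, 2 and 4 also hold when all graphs must be simple. Their proofs show that, for the simple patterns concerned, a unifier exists only if one exists with simple values and a simple common instance. The proof of Theorem 3 uses parallel edges.

## 4. Conclusion

In this paper, we determined the exact point at which unification of term graph patterns becomes undecidable, for each of the parameters $s$ and $w$. In particular, the derivation relation of FGSs, unlike that of elementary formal systems, is not effective on goals with variables. This holds even for a fixed program consisting of one fact.

Two cases remain open. The first is $\mathrm{UNIF}(s,w)$ when both $s\ge2$ and $w\ge2$ are fixed, since each of our reductions lets one parameter grow. The second is $\mathrm{UNIF}(1,*)$ over simple graphs. There the edge sequences in the proof of Theorem 3 must avoid one another, and we do not know how to express this within the theory of Lemma 2.
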